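\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Vc}{V_{\mathrm{cond}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MultiSPCI}{\texttt{MultiDimSPCI}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

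\begin{document}
\title{The limits of adapting the radius: volume lower bounds for conformal prediction of multi-dimensional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many conformal methods for multivariate time series, including \MultiSPCI{}, reduce each residual to a scalar score and use the past to predict a threshold for that score. We determine what this design can achieve in average volume, allowing any fixed score and any use of the past. For Gaussian residual processes in large dimension $p$, with canonical correlations between past and present bounded away from one, an adaptive threshold with marginal coverage saves at most a constant factor over a static ellipsoid. For the Mahalanobis score we find the exact limiting factor. With conditional coverage, the best possible volume is \emph{larger} than that of the static ellipsoid by the factor $\exp\{\sum_i\Lambda(\lambda_i)+O(\sqrt p)\}$, where the $\lambda_i$ are the squared canonical correlations and $\Lambda(\lambda)\ge\lambda^2/6$ is explicit. We also obtain the exponent for i.i.d.\ coordinate processes whose conditional densities are bounded above and below on an interval. Finally, for Gaussian noise with a predictable scalar volatility, we find the exact dimension from which no conditionally valid region of any shape is smaller on average than the static ellipsoid. It is $9$ at $90\%$ coverage and $13$ at $95\%$.
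\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns a point forecast into a prediction region by thresholding a non-conformity score. In a time series the scores are dependent, so the past says something about the next one. Sequential CP methods exploit this by moving the threshold over time \citep{aci,spci,pid}.

\citet{source} carried this idea to responses in $\R^p$. Their method, \MultiSPCI{}, scores a residual by its squared Mahalanobis norm and predicts quantiles of the next score from earlier scores. The region is an ellipsoid, or an ellipsoidal shell, of changing radius. They report small average volumes and credit two mechanisms: the ellipsoidal shape and the adaptive re-estimation of the quantile (caption of their Table~3). Their theory bounds the coverage gap of the empirical quantile. It does not address volume or the adaptive step.

We ask how far the second mechanism can be improved. We give the forecaster the true law of the process, the whole past, and a free choice of score. The only restriction is that the past acts through the threshold. The benchmark is the smallest \emph{static} region with marginal coverage $1-\alpha$, which ignores temporal dependence. Call its volume $V_0$. Our contributions are the following.
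\begin{itemize}
\item For Gaussian residuals and $p\ge p_0(\alpha)$, every marginally valid rule of this kind has average volume at least $c_\alpha\sqrt{1-\lambda_1}\,V_0$. Here $\lambda_1$ is the largest squared canonical correlation between past and present. The order is sharp, and we compute the exact limit for the Mahalanobis score (Theorems~\ref{t:marg} and~\ref{t:const}).
\item We find the least average volume of a conditionally valid rule, over all scores, up to a factor $e^{O(\sqrt p)}$. We do so for Gaussian residuals and for bounded i.i.d.\ coordinate processes with conditional densities bounded above and below (Theorems~\ref{t:cond} and~\ref{t:prod}). For an isotropic Gaussian autoregression with any fixed nonzero coefficient, this volume exceeds $V_0$ exponentially in $p$.
\item For Gaussian noise with a predictable scalar volatility, we find the exact dimension from which conditional validity can no longer reduce average volume (Theorem~\ref{t:crit}). At the usual coverage levels it lies within the range of dimensions tested by \citet{source}.
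\end{itemize}
Table~\ref{tab:sum} summarizes the autoregressive case. There, a perfect quantile regression on the scores makes the regions exponentially larger on average, while moving the center would make them exponentially smaller.

\begin{table}[t]
\centering
\caption{Average volume divided by $V_0$ for isotropic Gaussian AR(1) residuals with squared coefficient $\lambda$, for large $p$. The first row is the optimum over all scores and thresholds.}\label{tab:sum}
\begin{tabular}{l|c|c}
 & Marginal coverage & Conditional coverage\\\hline
Fixed score, adaptive threshold (this paper) & $\Theta(\sqrt{1-\lambda})$ & $\exp\{p\Lambda(\lambda)+O(\sqrt p)\}$\\\hline
Re-centered ellipsoid (classical) & $(1-\lambda)^{p/2}$ & $(1-\lambda)^{p/2}$
\end{tabular}
\end{table}

We write $|A|$ for Lebesgue measure. The $\chi^2_k$ law has density $\gamma_k$, and $q$ is the $(1-\alpha)$-quantile of $\chi^2_p$. The standard normal law has density $\phi$ and CDF $\Phi$, and $z=\Phi^{-1}(1-\alpha)$. Differential entropy is $\Ent$ and relative entropy is $\KL$. Constants $C$ are absolute unless stated otherwise, while $c_\alpha,C_\alpha>0$ depend only on $\alpha$. They may change between occurrences.

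\subsection{Literature review}

\noindent\textit{CP with adaptive thresholds.} Thresholds are adjusted online by \citet{aci} and \citet{pid}. They are regressed on past scores by \citet{spci} and \citet{source}, and on covariates by \citet{gcc}. \citet{zaffran} study the effect of one such update on interval length for univariate exchangeable and autoregressive residuals. Our lower bounds apply to all of these updates when the score is a fixed function of the residual. We use the description of a score as a nested family of sets \citep{nested}.

\smallskip
\noindent\textit{CP for multi-dimensional data.} One line of work after \citet{source} improves the score \citep{meyer,zhang}. Another lets the shape depend on the current state \citep{space,bao}. The latter two papers identify scalar rescaling as a limitation and support this by experiments. Our theorems quantify the limitation and show that, in our models, no fixed score removes it.

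\smallskip
\noindent\textit{Volume and conditional coverage.} Among unrestricted regions, density level sets are optimal, and the conditional optimum is at least as large as the marginal one \citep{lei,sadinle}. \citet{kiyani} optimize length through Lagrangian duality. The proof of Theorem~\ref{t:const} starts from the same Neyman--Pearson principle. The trade-off between size and conditional coverage is documented empirically by \citet{dheur} and \citet{braun}. Entropy bounds on set size \citep{correia} hold for all regions, so they cannot exceed the second row of Table~\ref{tab:sum}. \citet{cotton} shows that pooling residuals costs a mutual information in logarithmic score. We know of no earlier result that determines the dependence on dimension of the volume attainable by adaptive thresholds.

\smallskip
\noindent\textit{Beyond CP.} An ordering of the sample space is a guessing strategy. Exponents of the form ``entropy minus divergence'', and their proof by change of measure, appear in \citet{arikan} and \citet{am}. Our exponent is of this type. In our problem the side information can be used only to decide when to stop guessing.

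\section{Problem setup}

Fix a time $t$ and $\alpha\in(0,1)$. Let $\F$ contain everything available before $Y_t\in\R^p$ is revealed: the past, the feature $X_t$ and any independent randomization. Let $\eps=Y_t-\hat\mu(X_t)$ be the residual of the point predictor. A region for $Y_t$ is a translate of an $\F$-measurable region $\Ch$ for $\eps$. We write
\[
V=|\Ch|,\qquad \Vb=\E V .
\]
Thus $\Vb$ is the population version of the average size reported by \citet{source}.

For $\G\subset\F$, we call $\Ch$ \emph{valid given $\G$} if
\[
\p(\eps\in\Ch\mid\G)\ge1-\alpha\quad\text{almost surely}.
\]
It is \emph{marginally valid} if this holds for trivial $\G$, and \emph{conditionally valid} if it holds for $\G=\F$. The benchmark $V_0$ is the least volume of a deterministic, marginally valid set.

\section{Methods under study}

When $\eps$ is centered with covariance $\Sigma\succ0$, put
\[
e=\eps^\top\Sigma^{-1}\eps,\qquad B_r=\{y:y^\top\Sigma^{-1}y\le r\}.
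\]

\begin{definition}
A \emph{threshold rule} is a region $\Ch=\{y:s(y)\le\tau\}$, where $s:\R^p\to[-\infty,\infty]$ is a deterministic Borel function and $\tau$ is $\F$-measurable. A \emph{radial rule} is a region $\Ch=\{y:y^\top\Sigma^{-1}y\in I\}$, where $I$ is an $\F$-measurable random Borel set.
\end{definition}

Threshold rules include rescaled ellipsoids, boxes and convex hulls, and the level sets of any fixed kernel or transport score. Radial rules include \MultiSPCI{} with the true mean and covariance, for any quantile regression and any choice of shell. Known covariance is also the setting of Corollaries~4.14 and~4.18 of \citet{source}.

We write $\Vc$ for the infimum of $\Vb$ over all conditionally valid threshold rules. The infimum runs over $s$ as well as $\tau$.

\section{Theoretical Analysis}

We treat marginal coverage first, then conditional coverage, and then the critical dimension. All proofs are in Appendix~\ref{app}.

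\begin{assumption}[Gaussian residuals]\label{a:g}
We have $p\ge2$ and $\eps=m+\zeta$, where $m$ is $\F$-measurable, $\zeta$ is independent of $\F$, both are centered Gaussian, and $\Cov(\zeta)\succ0$. The eigenvalues of $\Gamma=\Sigma^{-1/2}\Cov(m)\Sigma^{-1/2}$ are denoted by $1>\lambda_1\ge\dots\ge\lambda_p\ge0$.
\end{assumption}

\begin{remark}
This covers every centered stationary Gaussian residual process with nonsingular innovations, when $\F$ is generated by its past and by jointly Gaussian features that leave the prediction error nonsingular. The $\lambda_i$ are the squared canonical correlations between $\F$ and $\eps$. For $\eps_t=a\eps_{t-1}+\zeta_t$ and $\F$ generated by the past, they all equal $a^2$. We have $V_0=|B_q|$. The ellipsoid with center $m$ and shape $\Cov(\zeta)$ is conditionally valid at volume $V_0\prod_i(1-\lambda_i)^{1/2}$.
\end{remark}

\subsection{Marginal coverage}

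The first lemma does not need Gaussianity. It says that a threshold rule of small average volume captures little probability where the marginal density is low.

\begin{lemma}[Coverage at low density]\label{l:layer}
Let $\eps$ have density $f$, and put $\ell=-\log f(\eps)$. Suppose that $\p(x<\ell\le x+1\mid\F)\le M$ for all $x$ on an event $A\in\F$. Then every threshold rule satisfies, for all $x\in\R$,
\[
\p(\eps\in\Ch,\ \ell>x)\le6\sqrt{M\,\Vb e^{-x}}+\p(A^c).
\]
\end{lemma}

\begin{theorem}[Comparison with static ellipsoids]\label{t:marg}
Under Assumption~\ref{a:g}, let $\Ch$ be a threshold rule or a radial rule.
\begin{enumerate}
\item[(a)] For every $r>0$, with $\theta=\Vb/(|B_r|\sqrt{1-\lambda_1})$,
\[
\p(\eps\in\Ch\setminus B_r)\le\frac{C(\theta+\sqrt\theta)}{\sqrt p}+e^{-p/16}.
\]
\item[(b)] If $\Ch$ is marginally valid and $p\ge p_0(\alpha)$, then $\Vb\ge c_\alpha\sqrt{1-\lambda_1}\;V_0$.
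\end{enumerate}
\end{theorem}

\begin{remark}
Take $|B_r|=\Vb$ in (a). The adaptive region covers a point missed by the static ellipsoid of the same average volume with probability at most $C/\sqrt{(1-\lambda_1)p}$.
\end{remark}

For the Mahalanobis score, the best saving has an exact limit.

\begin{theorem}[Exact limiting factor]\label{t:const}
Consider models satisfying Assumption~\ref{a:g} with $p\to\infty$, with $\lambda_1\le\lambda$ for a fixed $\lambda<1$, and with $p^{-1}\sum_i\lambda_i^2\to R^2$. The infimum of $\Vb/V_0$ over marginally valid radial rules converges to
\begin{equation}\label{e:const}
\sqrt{1-R^2}\,\exp\{-R^2(z^2-1)/2\}.
\end{equation}
The limit is unchanged if the rules are restricted to full ellipsoids $B_\tau$.
\end{theorem}

\begin{remark}
Shells therefore bring no asymptotic benefit in these models. When all $\lambda_i=\lambda$, we have $R=\lambda$ and \eqref{e:const} is at most $3\sqrt{1-\lambda}$. Hence the order in Theorem~\ref{t:marg}(b) is sharp for both classes of rules.
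\end{remark}

\subsection{Conditional coverage}

For $\lambda\in[0,1]$, define
\begin{equation}\label{e:Lam}
\Lambda(\lambda)=\tfrac12\max_{x\ge0}\{\log(1+\lambda x)+\log(1+x)-x\}.
\end{equation}
The maximizer $x(\lambda)$ is the root in $[0,1]$ of $\lambda x^2+(1-\lambda)x=\lambda$. We show in \eqref{e:six} that $\Lambda(\lambda)\ge\lambda^2/6$. Our main theorem identifies $\Lambda$ as the price of conditional coverage in each canonical direction.

\begin{theorem}[Price of conditional coverage]\label{t:cond}
Let Assumption~\ref{a:g} hold.
\begin{enumerate}
\item[(a)] We have
\[
\Big|\log\frac{\Vc}{V_0}-\sum_{i=1}^p\Lambda(\lambda_i)\Big|\le C_\alpha\sqrt p .
\]
In whitened canonical coordinates, the upper bound is attained by the ellipsoidal score $\sum_i y_i^2/(1+\lambda_ix(\lambda_i))$.
\item[(b)] Suppose that the previous residual $\eps'$ is $\F$-measurable, has the law of $\eps$, and is jointly Gaussian with $\eps$. Let $e'=\eps'^\top\Sigma^{-1}\eps'$ and $\varrho=\operatorname{Corr}(e,e')$. Every threshold rule that is valid given $e'$ alone satisfies
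\[
\log(\Vb/V_0)\ge p\varrho^2/6-C_\alpha\sqrt p .
\]
\end{enumerate}
If $p\ge C_\alpha(1-\lambda_1)^{-2}$, both lower bounds also hold for radial rules with the corresponding validity.
\end{theorem}

\begin{remark}
Part (b) applies to the target of the quantile regression in \MultiSPCI{}. A rule that is valid given a window of the most recent scores is in particular valid given the last one.
\end{remark}

\begin{remark}[Fitted scores]
Algorithm~1 of \citet{source} estimates the score from a training sample $\F_0$ before its test loop. For a Gaussian series, Assumption~\ref{a:g} holds conditionally on $\F_0$ for $\eps-\E[\eps\mid\F_0]$, with $\Sigma$ replaced by $\Cov(\eps\mid\F_0)$. The statements about threshold rules in Theorems~\ref{t:marg} and~\ref{t:cond}(a) therefore apply to fitted scores, with all quantities computed conditionally on $\F_0$. They also apply, at the cost of a factor two in volume, to fitted shells whose hole takes up at most half of the outer volume.
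\end{remark}

Exact conditional validity constrains a rule even on rare histories. The next result shows that a cost remains for approximate validity. Define the \emph{shortfall} of $\Ch$ as $\E[(1-\alpha-\p(\eps\in\Ch\mid\F))_+]$.

\begin{corollary}[Approximate conditional coverage]\label{c:short}
In the setting of Theorem~\ref{t:const}, fix $b\in\R$. Among threshold and radial rules with $\Vb\le V_0\exp(b\sqrt{p/2})$, the least shortfall converges to
\[
\E\Big[\Big(1-\alpha-\Phi\Big(\frac{z+b-RZ}{\sqrt{1-R^2}}\Big)\Big)_+\Big],\qquad Z\sim N(0,1).
\]
A static ellipsoid attains this limit. If $R>0$, the limit is positive for every $b$.
\end{corollary}

The exponential price also arises without Gaussian tails, and without a predictable mean.

\begin{assumption}[Independent bounded coordinates]\label{a:p}
The pairs $(H_i,\eps_i)$, $i\le p$, are i.i.d., where $H_i$ is the history of coordinate $i$. The field $\F$ is generated by the $H_i$ and independent randomization. Given $H_i=h$, the coordinate $\eps_i$ has a density $k(y\mid h)$ on $[-1,1]$ with $0<k_-\le k\le k_+<\infty$.
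\end{assumption}

Let $P$ be the law of $H_1$. For a law $Q$ of the history, put $f_Q=\int k(\cdot\mid h)\,dQ(h)$, and let $f=f_P$.

\begin{theorem}[Price beyond the Gaussian case]\label{t:prod}
Under Assumption~\ref{a:p},
\[
\log\frac{\Vc}{V_0}=p\Lambda_k+O(\sqrt p),\qquad
\Lambda_k=\sup_Q\{\Ent(f_Q)-\KL(Q\|P)\}-\Ent(f),
\]
where the implied constant depends only on $\alpha,k_-,k_+$. Moreover, $\Lambda_k=0$ if $\E[\log f(\eps_1)\mid H_1]$ is almost surely constant, and $\Lambda_k>0$ otherwise.
\end{theorem}

\begin{remark}
Here the best static set need not be an ellipsoid. For an example, let $f$ be an even, continuous, positive, non-constant density on $[-1,1]$. Let $b$ be a positive multiple of $\log f-\int f\log f$ with $|b|\le1/2$. Let each coordinate be a stationary Markov chain with kernel $k(y\mid h)=f(y)\{1+b(h)b(y)\}$. By symmetry, the residuals are martingale differences. Also
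\[
\E[\log f(\eps_1)\mid H_1=h]=\textstyle\int f\log f+b(h)\int fb\log f
\]
is not constant, so $\Lambda_k>0$. The maximal correlation at lag $n$ is $(\int fb^2)^n\le4^{-n}$. Maximal correlation tensorizes \citep{wits}, so the vector process is geometrically strongly mixing, uniformly in $p$.
\end{remark}

\subsection{A critical dimension}

We end with a model that is especially favorable to an adaptive radius, because only the scale is predictable. The result is non-asymptotic and places no restriction on the region.

\begin{theorem}[Critical dimension]\label{t:crit}
Let $\eps=\sigma\Sigma_0^{1/2}\xi$, where $\Sigma_0\succ0$ is fixed, $\sigma>0$ is $\F$-measurable, and $\xi\sim N(0,I_p)$ is independent of $\F$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every law of $\sigma$, every conditionally valid region has $\Vb\ge V_0$.
\item[(ii)] $\E[\chi^2_p\mid\chi^2_p>q]\le2p$.
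\end{enumerate}
They hold exactly when $p\ge p^*(\alpha)$, for a finite $p^*(\alpha)$. In particular, $p^*(0.1)=9$ and $p^*(0.05)=13$.
\end{theorem}

\section{Numerical illustration}

Table~\ref{tab:num} evaluates our formulas for the Gaussian process $\eps_t=a\eps_{t-1}+\zeta_t$. No simulation is involved. At $a=0.5$, the best marginally valid radial rule saves about $5\%$ of the total volume as $p\to\infty$. Re-centering saves about $13\%$ in \emph{each} dimension.

\begin{table}[h]
\centering
\caption{Limits as $p\to\infty$, at $90\%$ coverage.}\label{tab:num}
\begin{tabular}{llccc}
\toprule
Rule & Quantity & $a=0.5$ & $a=0.7$ & $a=0.9$\\\midrule
Best marginally valid radial rule & $\Vb/V_0$ & $0.949$ & $0.807$ & $0.475$\\
Best conditionally valid threshold rule & $p^{-1}\log(\Vb/V_0)$ & $0.017$ & $0.064$ & $0.145$\\
Re-centered ellipsoid & $p^{-1}\log(\Vb/V_0)$ & $-0.144$ & $-0.337$ & $-0.830$\\
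\bottomrule
\end{tabular}
\end{table}

\section{Discussions}

For high-dimensional Gaussian residuals with $\lambda_1$ bounded away from one, a better fixed score or a better quantile regression improves on the static ellipsoid by at most a constant factor. Conditional coverage obtained through the threshold costs a factor $\exp\{\sum_i\Lambda(\lambda_i)+O(\sqrt p)\}$. To do better, the score itself must depend on the past, for example through its center or shape. Methods that do this, such as the local ellipsoids of \citet{source} and the method of \citet{space}, fall outside our two classes.

Our results concern average volume. The exponential price comes from histories that are exponentially rare, so a short test period need not reveal it in full. Median volume and mean log-volume can behave differently. The results also do not rule out larger savings on strongly non-Gaussian data. Lemma~\ref{l:layer} ties such savings to how well the past predicts $\log f(\eps)$. The exact constant in Theorem~\ref{t:marg}(b), optimized over all scores, remains open.

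\appendix
\section{Proof}\label{app}

Volume ratios are invariant under invertible linear maps. Under Assumption~\ref{a:g} we therefore take $\Sigma=I_p$ and $\Gamma$ diagonal. We use one property of each class of rules.

\smallskip
\noindent\emph{Threshold rules.} For $v>0$, let $D_v$ be the union of all sublevel sets of $s$ of volume at most $v$. These sets are nested, so $D_v$ is a countable increasing union of them, or is empty. Hence $D_v$ is a deterministic Borel set, and
\begin{equation}\label{e:nest}
|D_v|\le v,\qquad \Ch\subset D_v\ \text{ on }\{V\le v\}.
\end{equation}

\noindent\emph{Radial rules.} For $p\ge2$, the derivative $p|B_r|/(2r)$ of $r\mapsto|B_r|$ is nondecreasing. Hence $V\ge|I\cap(r,\infty)|\cdot p|B_r|/(2r)$. Wherever the conditional density of $e$ given $\F$ is at most $K$, it follows that
\begin{equation}\label{e:rad}
\p(\eps\in\Ch\setminus B_r\mid\F)\le\frac{2Kr}{p}\,\frac{V}{|B_r|}.
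\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:layer}]
For $j\ge0$, let $E_j=\{x+j<\ell\le x+j+1\}$. On $E_j$ we have $f(\eps)\le e^{-x-j}$. The event $\{V>v\}\cap A$ belongs to $\F$. By \eqref{e:nest} and Markov's inequality, for every $v>0$,
\[
\p(\eps\in\Ch,E_j,A)\le\p(\eps\in D_v,E_j)+\p(V>v,A,E_j)\le ve^{-x-j}+M\Vb/v .
\]
The infimum over $v$ is $2(M\Vb e^{-x-j})^{1/2}$. Sum over $j$, using $2/(1-e^{-1/2})<6$.
\end{proof}

\begin{lemma}\label{l:dens}
Under Assumption~\ref{a:g}, on an extended probability space there are $\F'\supset\F$ and $A\in\F'$ with $\p(A^c)\le e^{-p/16}$ such that the conditional density of $e$ given $\F'$ is at most $C/\sqrt{(1-\lambda_1)p}$ on $A$. The conditional density of $e$ given $\F$ is always at most $C/((1-\lambda_1)\sqrt p)$.
\end{lemma}

\begin{proof}
Split $\zeta=\zeta_1+\zeta_2$, where $\zeta_1\sim N(0,\lambda_1I-\Gamma)$, $\zeta_2\sim N(0,(1-\lambda_1)I)$ and $\F$ are independent. Let $\F'=\F\vee\sigma(\zeta_1)$ and $m'=m+\zeta_1\sim N(0,\lambda_1I)$.

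Given $\F'$, the variable $e/(1-\lambda_1)$ is noncentral $\chi^2_p$ with parameter $\delta=\|m'\|^2/(1-\lambda_1)$. Its density is $\E\gamma_{p+2N}$, where $N$ is Poisson with mean $\delta/2$. Stirling's formula gives $\sup\gamma_k\le C/\sqrt k$ for $k\ge2$. Since $\E(N+1)^{-1}\le2/\delta$, we have $\E(p+2N)^{-1}\le\min(1/p,1/\delta)$. By Jensen's inequality, the conditional density of $e$ is at most
\[
\frac{C}{(1-\lambda_1)\sqrt{p+\delta}}=\frac{C}{\sqrt{(1-\lambda_1)\{(1-\lambda_1)p+\|m'\|^2\}}}.
\]
Dropping $\delta$ and averaging over $\zeta_1$ gives the second claim. For the first, take $A=\{\|m'\|^2\ge\lambda_1p/2\}$ and use the Chernoff bound $\p(\chi^2_p<p/2)\le e^{-p/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:marg}]
(a) The rule is also $\F'$-measurable, so we may work with $\F'$, $A$ and $K=C/\sqrt{(1-\lambda_1)p}$ from Lemma~\ref{l:dens}.

For a threshold rule, note that $\ell=e/2+(p/2)\log2\pi$. Apply Lemma~\ref{l:layer} with $M=2K$ and $x=r/2+(p/2)\log2\pi$. The formula for the volume of a ball gives
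\[
|B_r|\exp(-x)=2\gamma_{p+2}(r)\le C/\sqrt p .
\]
Thus $M\Vb\exp(-x)\le C\theta/p$, and the claim follows.

For a radial rule with $r\le2p$, integrating \eqref{e:rad} over $A$ gives the bound $C\theta/\sqrt p+\p(A^c)$. If $r>2p$, then $\p(e>r)\le\exp\{-p(1-\log2)/2\}\le\exp(-p/16)$.

(b) Take $r=q-2$. Since $q=p+z\sqrt{2p}+o(\sqrt p)$, Stirling's formula gives $\p(r<e\le q)\ge c_\alpha/\sqrt p$ for large $p$. By marginal validity,
\[
\p(\eps\in\Ch\setminus B_r)\ge1-\alpha-\p(e\le r)\ge c_\alpha/\sqrt p .
\]
Part (a) now forces $\theta\ge c_\alpha$ for $p\ge p_0(\alpha)$. Finally, $|B_r|/V_0=(1-2/q)^{p/2}\to\exp(-1)$.
\end{proof}

\begin{lemma}\label{l:llt}
In the setting of Theorem~\ref{t:const}, put $S=\sqrt{1-R^2}$ and $W_p=(\|m\|^2-\operatorname{tr}\Gamma)/\sqrt{2p}$. Then $W_p$ converges in law to $W\sim N(0,R^2)$, and $\sup_p\E W_p^4<\infty$. For $p\ge4$, the conditional density $k_p$ of $(e-p)/\sqrt{2p}$ given $\F$ is bounded by a constant depending only on $\lambda$. Moreover,
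\[
\sup_y\big|k_p(y)-S^{-1}\phi((y-W_p)/S)\big|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
The variable $W_p$ has the law of $\sum_i\lambda_i(Z_i^2-1)/\sqrt{2p}$ for independent standard normal $Z_i$. This gives the first two claims.

Given $\F$, the score $e=\sum_i(m_i+\zeta_i)^2$ is a sum of independent terms with total mean $p+\sqrt{2p}\,W_p$. Also
\[
\frac{\Var(e\mid\F)}{2p}=\frac1p\sum_i\{(1-\lambda_i)^2+2(1-\lambda_i)m_i^2\}.
\]
The right side has mean $1-p^{-1}\sum_i\lambda_i^2$ and variance $O(1/p)$, so it tends to $S^2>0$ in probability. The sum of the conditional fourth central moments has expectation $O(p)$.

Let $\psi_p$ be the conditional characteristic function of $(e-p)/\sqrt{2p}-W_p$. Lyapunov's theorem gives $\psi_p(u)\to\exp(-S^2u^2/2)$ in probability for each $u$. The characteristic function of a squared normal variable gives, for $p\ge4$,
\[
|\psi_p(u)|\le\{1+2(1-\lambda)^2u^2/p\}^{-p/4}\le\{1+(1-\lambda)^2u^2/2\}^{-1}.
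\]
By dominated convergence, $\E\int|\psi_p(u)-\exp(-S^2u^2/2)|\,du\to0$. Fourier inversion gives both claims about $k_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:const}]
Put $h(x)=\phi((z-x)/S)/(S\phi(z))$. Then $\E h(W)=1$, and tilting the law of $W$ by $h$ gives $N(R^2z,R^2S^2)$. Hence
\[
D:=\E[h(W)\log h(W)]=-\log S+R^2(z^2-1)/2,
\]
and \eqref{e:const} equals $\exp(-D)$.

Let $U=(p/2)\log(e/q)$. A radial rule has the form $\{U\in J\}$ and has volume $V_0\int_J\exp(u)\,du$. The static ellipsoid corresponds to $J=(-\infty,0]$. Let $w_p$ be $\sqrt{p/2}$ times the conditional density of $U$, so that
\[
w_p(u)=\frac rp\,k_p\Big(\frac{r-p}{\sqrt{2p}}\Big),\qquad r=q\exp(2u/p).
\]
By Lemma~\ref{l:llt}, $w_p(u)\le C'\exp(2u/p)$ for a constant $C'=C'(\alpha,\lambda)$. The lemma also gives $w_p(u)-\phi(z)h(W_p)\to0$ in probability, uniformly for $u$ in compact sets.

\emph{Lower bound.} Marginal validity says that $\E\int(1_J-1_{(-\infty,0]})w_p\,du\ge0$. Subtract $\mu>0$ times this quantity from $\Vb/V_0$, and minimize the integrand over $1_J(u)\in\{0,1\}$. This gives
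\[
\frac{\Vb}{V_0}\ge\E\int_{-\infty}^0\min\{\exp(u),\mu w_p(u)\}\,du-\E\int_0^\infty(\mu w_p(u)-\exp(u))_+\,du .
\]
The right side does not depend on the rule. For $p\ge4$, the two integrands are dominated by $\exp(u)$ and $(\mu C'\exp(u/2)-\exp(u))_+$ respectively. If $\mu w_p$ is replaced by a constant $c>0$, the difference of the integrals is $c-c\log c$. The right side therefore converges to $\E[c-c\log c]$ with $c=\mu\phi(z)h(W)$. For $\mu\phi(z)=\exp(-D)$, this limit equals $\exp(-D)$.

\emph{Upper bound.} Fix $\nu>\exp(-D)$ and take $J=(-\infty,L_p]$ with $L_p=\log(\nu h(W_p))$. This region is a full ellipsoid, and $\Vb/V_0=\nu\E h(W_p)\to\nu$. The variable $L_p$ is bounded above, and $|L_p|$ is at most a constant times $1+W_p^2$. The signed integrals $\int_0^{L_p}w_p\,du$ are therefore bounded in $L^2$. It follows that
\[
\sqrt{p/2}\,\{\p(\eps\in\Ch)-(1-\alpha)\}=\E\int_0^{L_p}w_p\,du\longrightarrow\phi(z)(\log\nu+D)>0 .
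\]
The rule is thus marginally valid for large $p$. Let $\nu\downarrow\exp(-D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:short}]
Choose $r$ with $|B_r|=V_0\exp(b\sqrt{p/2})$. Then $(r-p)/\sqrt{2p}\to z+b$. By Lemma~\ref{l:llt} and Scheff\'e's lemma, $\p(e\le r\mid\F)-\Phi((z+b-W_p)/S)\to0$ in probability. So the shortfall of $B_r$ has the stated limit. The shortfall of any $\Ch$ is at least that of $B_r$ minus $\p(\eps\in\Ch\setminus B_r)$. By Theorem~\ref{t:marg}(a), this probability tends to zero uniformly over the rules considered.
\end{proof}

The next lemma does not need Gaussianity. Its two parts give matching bounds when $\E[g(\eps)\mid\F]-L$ is constant.

\begin{lemma}\label{l:tilt}
Let $\exp(-g)$ be a probability density on $\R^p$.
\begin{enumerate}
\item[(a)] Suppose that $u=\E[g(\eps)\mid\F]$ is finite and $\Var(g(\eps)\mid\F)\le\sigma_\F^2$, where $\sigma_\F>0$ is $\F$-measurable. The threshold rule $\{g\le u+\sigma_\F/\sqrt\alpha\}$ is conditionally valid and has $V\le\exp(u+\sigma_\F/\sqrt\alpha)$.
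\item[(b)] Let $d\Q=\exp(L)\,d\p$ be a probability measure, with $L$ finite and $\G$-measurable. Suppose that under $\Q$ the residual has density $\exp(-g)$, and that $g(\eps)$ and $L$ have variance at most $\sigma^2$, where $\sigma\ge1$. Every threshold rule that is valid given $\G$ satisfies
\[
\log\Vb\ge\E_\Q g(\eps)-\E_\Q L-C_\alpha\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Chebyshev's inequality and $|\{g\le x\}|\le\exp(x)$.

For (b), put $\eta=(1-\alpha)/5$, $x=\E_\Q g(\eps)-\sigma/\sqrt\eta$ and $v=\eta\exp(x)$. Every deterministic set $B$ with $|B|\le v$ satisfies
\begin{equation}\label{e:small}
\Q(\eps\in B)\le\Q(g(\eps)<x)+v\exp(-x)\le2\eta .
\end{equation}
By \eqref{e:nest}, we have in particular
\begin{equation}\label{e:three}
\Q(\eps\in\Ch,\ V\le v)\le3\eta .
\end{equation}
This is the only step that uses the form of the rule. Since $L$ is $\G$-measurable, validity gives $\Q(\eps\in\Ch)\ge5\eta$. Hence $\Q(V>v)\ge2\eta$. By Chebyshev's inequality, $\Q(L>\E_\Q L+\sigma/\sqrt\eta)\le\eta$. Therefore
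\[
\Vb=\E_\Q[V\exp(-L)]\ge\eta v\exp(-\E_\Q L-\sigma/\sqrt\eta).\qedhere
\]
\end{proof}

A deterministic set is a threshold rule. Applying the lemma with trivial $\sigma$-fields and $L=0$ gives
\begin{equation}\label{e:V0}
\log V_0=\tfrac p2(1+\log2\pi)+O(\sqrt p)\qquad\text{and}\qquad\log V_0=p\Ent(f)+O(\sqrt p)
\end{equation}
under Assumptions~\ref{a:g} and~\ref{a:p} respectively. The constants depend only on $\alpha$, and in the second case on $k_\pm$.

We also need two elementary inequalities. For $c,x\in[0,1]$,
\begin{equation}\label{e:six}
\log(1+cx)\ge c\log(1+x),\qquad(1+x)\log(1+x)-x\ge\frac{x^2}2-\frac{x^3}6\ge\frac{x^2}3 .
\end{equation}
Taking $x=\lambda$ in \eqref{e:Lam}, they give $\Lambda(\lambda)\ge\lambda^2/6$.

\begin{proof}[Proof of Theorem~\ref{t:cond}]
\emph{(a), lower bound.} Put $x_i=x(\lambda_i)$ and $d_i=1+\lambda_ix_i\in[1,2]$. Note that $x_i=0$ when $\lambda_i=0$. Let
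\[
L=\sum_{i:\lambda_i>0}\Big\{\frac{x_im_i^2}{2\lambda_i(1+x_i)}-\frac12\log(1+x_i)\Big\},\qquad
g(y)=\sum_i\Big\{\frac{y_i^2}{2d_i}+\frac12\log(2\pi d_i)\Big\}.
\]
The measure $\Q$ multiplies the variance of $m_i$ by $1+x_i$ and leaves $\zeta$ unchanged. Under $\Q$, the residual therefore has density $\exp(-g)$. We have $\Var_\Q g(\eps)=p/2$, $\Var_\Q L=\sum_ix_i^2/2\le p/2$ and $\E_\Q L=\frac12\sum_i\{x_i-\log(1+x_i)\}$. Thus
\[
N:=\E_\Q g(\eps)-\E_\Q L=\tfrac p2(1+\log2\pi)+\sum_i\Lambda(\lambda_i).
\]
Lemma~\ref{l:tilt}(b) gives $\log\Vc\ge N-C_\alpha\sqrt p$.

\emph{(a), upper bound.} For $\lambda_i>0$, the equation defining $x_i$ says that $x_i/(\lambda_i(1+x_i))=1/d_i$. Hence $u=\E[g(\eps)\mid\F]$ and $L$ both equal $\sum_im_i^2/(2d_i)$ plus a constant. Taking $\Q$-expectations shows that $u=L+N$. Also
\[
\Var(g(\eps)\mid\F)=\sum_i\frac{(1-\lambda_i)^2/2+(1-\lambda_i)m_i^2}{d_i^2}\le(\sqrt p+\|m\|)^2 .
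\]
The rule in Lemma~\ref{l:tilt}(a) therefore has
\[
\Vb\le\exp(N)\,\E_\Q\exp\{(\sqrt p+\|m\|)/\sqrt\alpha\}.
\]
Under $\Q$, the vector $m$ is centered Gaussian with covariance at most $2I$. Gaussian concentration gives $\E_\Q\exp(c\|m\|)\le\exp(c\sqrt{2p}+c^2)$ for $c>0$. Thus $\log\Vc\le N+C_\alpha\sqrt p$. Together with \eqref{e:V0}, this proves (a).

\emph{(b).} Let $M=\Cov(\eps,\eps')$, with singular values $c_i\in[0,1]$. Then $\eps-M\eps'$ is independent of $\eps'$, and $\varrho=p^{-1}\sum_ic_i^2$. Take
\[
L=\frac{\varrho\,e'}{2(1+\varrho)}-\frac p2\log(1+\varrho).
\]
Under $\Q$ we have $\eps'\sim N(0,(1+\varrho)I)$ and $\eps\sim N(0,I+\varrho MM^\top)$. Let $\exp(-g)$ be the latter density. Both variances in Lemma~\ref{l:tilt}(b) are at most $p/2$. By \eqref{e:six},
\begin{align*}
\E_\Q g(\eps)-\E_\Q L-\tfrac p2(1+\log2\pi)
&=\frac12\sum_i\log(1+\varrho c_i^2)-\frac p2\{\varrho-\log(1+\varrho)\}\\
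&\ge\frac p2\{(1+\varrho)\log(1+\varrho)-\varrho\}\ge\frac{p\varrho^2}6 .
\end{align*}
Apply Lemma~\ref{l:tilt}(b) with $\G=\sigma(e')$, and then \eqref{e:V0}.

\emph{Radial rules.} It suffices to verify \eqref{e:three}. Choose $r$ with $|B_r|=v$. In both cases the $\Q$-covariance of $\eps$ is at most $2I$, so $v\le\exp\{\frac p2(1+\log4\pi)\}$. An inscribed cube gives $|B_r|\ge(4r/p)^{p/2}$, so $r\le9p$. Since $L$ is $\F$-measurable, $\p$ and $\Q$ have the same conditional laws given $\F$. By \eqref{e:small}, \eqref{e:rad} and Lemma~\ref{l:dens},
\[
\Q(\eps\in\Ch,\ V\le v)\le2\eta+\frac{C}{(1-\lambda_1)\sqrt p}.
\]
This is at most $3\eta$ when $p\ge C_\alpha(1-\lambda_1)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:prod}]
Let $\mathcal K\subset L^2[-1,1]$ be the set of probability densities with values in $[k_-,k_+]$. It is nonempty, closed and convex. For $\tilde f\in\mathcal K$, define
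\[
u_{\tilde f}(h)=-\int k(y\mid h)\log\tilde f(y)\,dy,\qquad dQ_{\tilde f}\propto\exp(u_{\tilde f})\,dP .
\]
The map $\tilde f\mapsto f_{Q_{\tilde f}}$ sends $\mathcal K$ continuously into itself. Its image is relatively compact, because the densities $dQ_{\tilde f}/dP$ are uniformly bounded and the kernel $k$ defines a Hilbert--Schmidt operator from $L^2(P)$ to $L^2[-1,1]$. By Schauder's theorem it has a fixed point $f_*$.

Write $u_*=u_{f_*}$ and $N=\log\int\exp(u_*)\,dP$. For every $Q$, two applications of Gibbs' inequality give
\begin{equation}\label{e:gibbs}
\Ent(f_Q)\le-\int f_Q\log f_*=\int u_*\,dQ\le\KL(Q\|P)+N .
\end{equation}
Both are equalities for $Q=Q_{f_*}$. Hence $N=\Lambda_k+\Ent(f)$, whichever fixed point is used.

Apply Lemma~\ref{l:tilt} with $L=\sum_i(u_*(H_i)-N)$ and $g(y)=-\sum_i\log f_*(y_i)$, where $g=\infty$ outside $[-1,1]^p$. By the fixed-point property, $\eps$ has density $\exp(-g)$ under $\Q$. Also $\E[g(\eps)\mid\F]=L+pN$. All the variances in the lemma are $O(p)$, as they concern sums of independent bounded terms. The two parts of the lemma give $\log\Vc=pN+O(\sqrt p)$. With \eqref{e:V0}, this proves the formula.

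Taking $Q=P$ shows that $\Lambda_k\ge0$. If $\Lambda_k=0$, both inequalities in \eqref{e:gibbs} are equalities at $Q=P$. Then $f_*=f$ and $u_*$ is constant, so $u_f$ is constant. Conversely, if $u_f$ is constant, then $f$ is a fixed point with $N=\Ent(f)$, so $\Lambda_k=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:crit}]
We may take $\Sigma_0=I$. Let $B=\{y:\|y\|^2\le q\}$. The conditional and marginal densities of $\eps$ are radially decreasing, so balls have the least volume for a given probability. The least $\Vb$ among conditionally valid regions is thus $|B|\,\E\sigma^p$. There is nothing to prove if this is infinite. Otherwise, rescale so that $w=\sigma^p$ has mean one. Then $|B|\ge V_0$ if and only if $B$ is marginally valid, that is,
\[
\E\psi(w)\ge1-\alpha,\qquad\text{where }\psi(w)=\p(\chi^2_p\le qw^{-2/p}).
\]
Put $\kappa=-\psi'(1)=2q\gamma_p(q)/p$ and $d(w)=\psi(w)-(1-\alpha)+\kappa(w-1)$. The condition becomes $\E d(w)\ge0$. We have
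\[
d(1)=d'(1)=0,\qquad d(0+)=\alpha-\kappa .
\]
With $x=qw^{-2/p}$, the function $-\psi'(w)$ is a positive constant times $x^p\exp(-x/2)$. Hence, for some $w_0>0$, $d$ is strictly concave on $(0,w_0]$ and strictly convex on $[w_0,\infty)$.

Suppose that $\kappa\le\alpha$. Then $w_0<1$, since strict concavity on $(0,1]$ would give $d(0+)<0$. Convexity gives $d\ge0$ on $[w_0,\infty)$. Concavity then gives $d\ge0$ on $(0,w_0]$, because both endpoint values are nonnegative. So (i) holds.

Suppose that $\kappa>\alpha$. Choose $w_1\in(0,1)$ with $d(w_1)<0$. Let $w=w_1$ with probability $\delta$, and $w=1+\delta(1-w_1)/(1-\delta)$ otherwise. Then $\E w=1$ and $\E d(w)=\delta d(w_1)+O(\delta^2)$, which is negative for small $\delta$. So (i) fails.

The identity $(x\gamma_p(x))'=(p-x)\gamma_p(x)/2$ gives $\E[\chi^2_p\mid\chi^2_p>q]=p(1+\kappa/\alpha)$. Thus (ii) is also equivalent to $\kappa\le\alpha$.

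For a continuous variable $X$, the mean of its upper $\alpha$-tail equals $\sup_{\p(A)=\alpha}\E[X\mid A]$, which is convex in $X$. The variable $\chi^2_{p+1}/(p+1)$ is the average of its $p+1$ leave-one-out means, each distributed as $\chi^2_p/p$. So the tail mean of $\chi^2_p/p$ is nonincreasing in $p$. It tends to one, since $\chi^2_p/p\to1$ in $L^2$. This proves that $p^*(\alpha)$ exists. The two stated values follow by evaluating $\kappa=2q\gamma_p(q)/p$:
\[
\begin{array}{c|cc|cc}
 & \multicolumn{2}{c|}{\alpha=0.1} & \multicolumn{2}{c}{\alpha=0.05}\\\hline
p & 8 & 9 & 12 & 13\\
q & 13.362 & 14.684 & 21.026 & 22.362\\
\kappa & 0.1042 & 0.0974 & 0.0510 & 0.0487
\end{array}
\]
In each pair, $\kappa>\alpha$ at the first dimension and $\kappa<\alpha$ at the second.
\end{proof}

\end{document}
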